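# An exact square-root law for the memory footprint of quantized features on Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ternary random features store Gaussian mixture data cheaply while retaining the second-order statistics that separate the classes. We determine how far this saving can go. Consider $n$ labelled samples in dimension $p$, with $p/n\to c$, from two classes $\mathcal N(0,I\pm\Delta)$, where $\Delta$ is an unknown Gaussian symmetric matrix with $\operatorname{tr}\Delta^2/p\to\delta^2$. The critical budget is of order $\sqrt p$ bits per sample. With $b\sqrt p$ bits, the smallest test error over all feature maps and all classifiers converges to

$$\Phi\Big(-b\max_{0<r<1}\frac{\sqrt2\,\delta^2r^2}{\log_2\frac1{1-r}\,\sqrt{c+\delta^2r^2}}\Big).$$

The lower bound assumes nothing about the form of the map. Ternary features with a quadratic, multiplication-free readout reach the optimal error with at most $2.72$ times the optimal memory, and binary features with at most $2.18$ times. By contrast, separating the class means in feature space takes order $p$ features.

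## 1 Introduction

Random features replace a sample $x\in\mathbb R^p$ by a vector $\sigma(\mathbf Wx)\in\mathbb R^m$ whose inner products approximate a kernel (Rahimi & Recht, 2008). Tiomoko Ali, Liao & Couillet (2022) studied the expected kernel on Gaussian mixtures with $n$ and $p$ comparable. They proposed Ternary Random Features (TRFs), in which both $\mathbf W$ and $\sigma$ take three values. This lowers the cost of each feature by a constant factor. Their guarantee concerns $m\to\infty$, so it leaves open how many bits a sample needs.

In their analysis the classes enter through the means, the traces of the covariances $C_a$, and the matrix $\mathbf T=\{\operatorname{tr}C_aC_b/p\}$. The last statistic is the main reason to use nonlinear features, since neither a linear kernel nor the norm of a sample reveals it. We isolate it and ask: *when the classes differ only through $\mathbf T$, what is the best accuracy that any feature map can offer for a given memory?*

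### 1.1 Contributions

1. We compute the optimal accuracy–memory curve, including its constant (Theorem 1). With $o(\sqrt p)$ bits per sample every method performs at chance, and with $\gg\sqrt p$ bits the error can vanish.
2. We show that every short description of a sample can be refined into one that behaves like a linear Gaussian channel. Its likelihood is log-linear in $\Delta$, and its Fisher information is a mixture of tensor squares (Lemmas 4 and 5). The main tool is a central limit theorem for projections along arbitrary subgaussian directions (Lemma 2).
3. We compute the exact error of $O(\sqrt p)$ ternary features with a quadratic readout, and show that they are within a small constant factor of optimal (Corollary 1).

### 1.2 Related work

**Random features on Gaussian mixtures.** The statistic $\mathbf T$ appears in Couillet & Benaych-Georges (2016) and Liao & Couillet (2018). Kammoun & Couillet (2023) showed that kernels with no linear part discriminate covariances particularly well, and our readout uses this idea. Zhang et al. (2019), Tiomoko Ali et al. (2022) and Gu et al. (2022) analyze particular quantization schemes. They give no lower bound over all feature maps.

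**Inference from compressed samples.** Lelarge & Miolane (2019) found the exact error for classes that differ in mean, without compression. Chen & Yang (2026) study such classes with one bit per entry. Lower bounds under communication constraints usually identify rates up to constants (Braverman et al., 2016). We borrow the use of the van Trees inequality from Barnes et al. (2020). The closest exact result is that of Ordentlich & Polyanskiy (2024), on the squared error of an inner product of quantized Gaussian vectors. Their optimal scheme also discards coordinates, and their critical rate of $0.906$ bits reappears in a limit of our formula.

**The square-root scale.** The order $\sqrt p$ is familiar from the vector-in-subspace and hidden matching problems (Raz, 1999; Gavinsky et al., 2007; Klartag & Regev, 2011; Gosset & Smolin, 2019). There the receiver knows the analogue of $\Delta$, and the lower bounds lose constant factors or more. To our knowledge, neither the exact error curve nor the cost of learning $\Delta$ from compressed samples was known.

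### 1.3 Notations and organization of the article

We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The Euclidean space of symmetric $p\times p$ matrices is $\mathbb S$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_C$ is the density of $\mathcal N(0,C)$.

Section 2 gives the model, Section 3 the results and Section 4 some numerical values. Section 5 concludes. All proofs are in the appendix.

## 2 System settings

**Assumption 1 (Data).** Fix $\delta\in(0,1/2)$ and $\kappa\in(2\delta,1)$. Let $w$ be standard Gaussian in $\mathbb S$, and let $\Delta$ be $\Delta_0=\delta\sqrt{2/p}\,w$ with its eigenvalues clipped to $[-\kappa,\kappa]$. Given $\Delta$, the pairs $(x_i,y_i)$, $0\le i\le n$, are independent, with $y_i$ uniform on $\{\pm1\}$ and

$$x_i\sim\mathcal N(0,I_p+y_i\Delta).$$

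As $p\to\infty$, $p/n\to c\in(0,\infty)$.

Since $\|\Delta_0\|$ concentrates at $2\delta$, clipping occurs with probability $e^{-\Omega(p)}$. After division by $\sqrt p$, the data satisfy the growth conditions of Tiomoko Ali et al. (2022). The means vanish, the trace statistic tends to zero, and $\mathbf T_{yy'}\to1+yy'\delta^2$.

**Assumption 2 (Feature map).** Each $x_i$ is passed independently through the same Markov kernel, whose output $M_i$ takes at most $2^{b\sqrt p}$ values. The kernel may depend on $p,n,\delta,b$ and is known to the classifier.

The classifier sees $(M_i,y_i)_{1\le i\le n}$ and $M_0$, and predicts $y_0$. Let $\mathrm{Err}_p(b)$ be the infimum of its error probability over all feature maps and classifiers.

**Remark 1 (Scope).** By conditioning on the weights, Assumption 2 covers quantized random features with any weight law, activation and depth. It also covers stochastic rounding and vector quantizers. TRFs are tuned through the normalized trace of the average covariance, which is known here to be $1$. Some restriction on data dependence is necessary: a map trained on the uncompressed samples could store its predicted label in one bit.

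## 3 Main result

For $0<r<1$, define

$$\omega(r)=\frac{\delta^2r^2}{\sqrt{2(c+\delta^2r^2)}},\qquad \ell(r)=\frac12\log_2\frac1{1-r},\qquad \omega^*=\max_{0<r<1}\frac{\omega(r)}{\ell(r)}.$$

**Theorem 1 (Optimal error at a given footprint).** *Under Assumptions 1 and 2, for every $b>0$,*

$$\mathrm{Err}_p(b)\longrightarrow\Phi(-b\,\omega^*).$$

*Even if the classifier is given $\Delta$, its error is at least $\Phi(-\sqrt2\,(\ln2)\,\delta b)-o(1)$. This is the limit of the formula as $c\to0$.*

Thus an error $e\in(0,1/2)$ costs $(1+o(1))\,\Phi^{-1}(1-e)\sqrt p/\omega^*$ bits per sample.

An optimal map keeps $b\sqrt p/\ell(r)$ coordinates and vector-quantizes them with squared correlation $r$. The maximization balances two effects. A coarse description of many coordinates retains more information about the test label, but it leaves more entries of $\Delta$ to be learned.

Our optimal quantizer has a codebook of size $e^{\Theta(\sqrt p)}$. Ternary features are much cheaper and lose little. Let $\sigma_s(t)=\operatorname{sign}(t)\mathbf 1_{|t|>s}$ and $r_s=2\varphi(s)^2/\Phi(-s)$.

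**Algorithm 1 (Ternary features with quadratic readout).**

1. Store $u_i=(\sigma_s(x_{i1}),\dots,\sigma_s(x_{im}))$ for each sample.
2. Accumulate $\hat D_{jl}=\frac1n\sum_{i=1}^ny_iu_{ij}u_{il}$ for $j<l$.
3. Predict the sign of $\sum_{j<l}\hat D_{jl}u_{0j}u_{0l}$.

**Corollary 1 (Ternary features are nearly optimal).** *With $m=\lfloor a\sqrt p\rfloor$, the error of Algorithm 1 tends to $\Phi(-a\,\omega(r_s))$. For all $b,c,\delta$, it attains the error $\Phi(-b\omega^*)$ using at most $2.72\,b\sqrt p$ bits if $s=0.612$, and at most $2.18\,b\sqrt p$ bits if $s=0$.*

The next statement explains the quadratic readout. Nearest-centroid rules and ridge regression rely on the gap between the class means in feature space, and that gap is small unless $m$ is of order $p$.

**Proposition 1.** *Let $f:\mathbb R^p\to\mathbb R^m$ be any map whose components are orthonormal under the marginal law of a sample. Then, for a constant $K=K(\delta,\kappa)$,*

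$$\mathbb E\,\Big|\int f\varphi_{I+\Delta}-\int f\varphi_{I-\Delta}\Big|^2\le K\,\frac mp .$$

**Computational and storage complexity.** Algorithm 1 stores $O(\sqrt p)$ bits per sample. After dropping the factor $1/n$, it uses $O(p)$ integer counters, $O(p)$ additions per sample and no multiplication. A TRF layer with $m\asymp p$ and fixed sparsity stores $\Theta(p)$ bits and uses $\Theta(p^2)$ additions per sample.

## 4 Numerical comparison

The table evaluates the formulas above and involves no simulation. The last two rows give the memory used by Algorithm 1, divided by the optimal memory at the same error.

| $\delta^2/c$ | $\to0$ | $1$ | $\to\infty$ |
|---|---|---|---|
| Optimal bits per kept coordinate | 0.906 | 0.72 | 0 |
| Binary features ($s=0$) | 1.39 | 1.37 | 2.18 |
| Ternary features ($s=0.612$) | 1.36 | 1.46 | 2.71 |

## 5 Conclusion

For classes separated by the shape of their covariances, the footprint of ternary features can be reduced from order $p$ to order $\sqrt p$ bits per sample. Beyond that, no feature map can save more than a factor of $2.72$. Our formula covers two classes, labelled training data and a Gaussian prior on $\Delta$. The exact constant for clustering remains open.

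## A Appendix

Section A.1 lists known facts and Section A.2 proves two general lemmas. Section A.3 proves the lower bound, Section A.4 the upper bound and Corollary 1, and Section A.5 Proposition 1. Constants $K$ may change from line to line and do not depend on $p$. Entropies are in nats.

### A.1 Known facts

Let $z$ be standard Gaussian and let $H_k(z)=(-1)^k\nabla^k\varphi_I(z)/\varphi_I(z)$ be the Hermite tensor. For a symmetric $k$-tensor $D$, put $\|D\|_{\rm inj}=\max_{|e|=1}|\langle D,e^{\otimes k}\rangle|$.

**(F1)** (Latała, 2006; Adamczak & Wolff, 2015.) For $q\ge1$,

$$\|\langle D,H_k(z)\rangle\|_{L^q}\le K_k\big(q^{k/2}\|D\|_{\rm inj}+q^{(k-1)/2}|D|\big).$$

By Hölder's inequality, the right side also bounds, up to a constant, any fixed conditional $L^j$ norm given an event $E$ of probability at least $e^{-q}$. In particular, $|\mathbb E[H_k(z)\mid E]|\le K_kq^{k/2}$.

**(F2)** (Bessel.) If $\|\mathbb EXX^{\sf T}\|\le K$, then $|\mathbb E\,YX^{\sf T}|^2\le K\,\mathbb E|Y|^2$. Also, $\operatorname{Var}(z^{\sf T}Dz)\le2|D|^2$.

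**(F3)** (Hermite expansion.) $\mathbb E|\nabla^kf(z)|^2=\sum_{j\ge k}|\mathbb E\nabla^jf(z)|^2/(j-k)!$.

**(F4)** (Carlen & Cordero-Erausquin, 2009.) Let $\nu$ be a probability measure, and let $\nu_\xi$ be its marginal along $\xi/|\xi|$. For any finitely valued random vector $\xi$,

$$\mathbb E\big[|\xi|^2\,\mathrm{KL}(\nu_\xi\,\|\,\mathcal N(0,1))\big]\le\|\mathbb E\xi\xi^{\sf T}\|\;\mathrm{KL}(\nu\,\|\,\mathcal N(0,I)).$$

**(F5)** (See Eldan, 2020.) Let $\Gamma_\alpha=\operatorname{Cov}(z\mid O,\sqrt\alpha z+g)$, where $O$ is any observation and $g$ is independent standard Gaussian. Then $\frac{d}{d\alpha}\mathbb E\operatorname{tr}\Gamma_\alpha=-\mathbb E|\Gamma_\alpha|^2$.

### A.2 Auxiliary results and proofs

**Lemma 1.** *Let $|X|\le1$ and $\eta\in(0,1)$. There is an $X$-measurable partition $\mathcal P$ with at most $(3/\eta)^{1/\eta^2}$ cells such that $\mathbb E\langle e,X-\mathbb E[X|\mathcal P]\rangle^2\le9\eta^2$ for all unit vectors $e$.*

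*Proof.* At most $\eta^{-2}$ eigenvalues of $\mathbb EXX^{\sf T}$ exceed $\eta^2$. Partition the projection of $X$ on their eigenspace using an $\eta$-net. This component contributes at most $2\eta$ to the $L^2$ norm, and the orthogonal component at most $\eta$. ∎

The next lemma is in the spirit of Diaconis & Freedman (1984), but the directions need not be uniform or have independent coordinates.

**Lemma 2.** *Let $N\to\infty$, in arbitrary dimension. Let $(X,C,\theta)$ be independent of $(\zeta_1,\dots,\zeta_k,\theta')$, where $k$ is fixed and $\theta,\theta'$ are bounded scalars. Assume:*

1. *$|X|^2\le KN$, $\|\mathbb EXX^{\sf T}\|\le K$, $0\preceq C\preceq KI$ and $\operatorname{tr}C\le KN$;*
2. *$|\mathbb E[\vartheta(XX^{\sf T}-C)]|=o(\sqrt N)$, uniformly over random variables $|\vartheta|\le1$;*
3. *$\mathbb E|\zeta_j|^4\le KN^2$, and $\mathbb E\exp(\langle\zeta_j,e\rangle^2/K)\le2$ for all unit $e$.*

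*Put $Z_j=\langle X,\zeta_j\rangle/\sqrt N$ and $\mathsf V_{jl}=\zeta_j^{\sf T}C\zeta_l/N$. In every subsequential limit in law, $Z$ is $\mathcal N(0,\mathsf V)$ conditionally on $(\theta,\theta',\mathsf V)$.*

*Proof.* Fix $a\in\mathbb R^k$ and put $\zeta=\sum a_j\zeta_j$ and $v=\zeta/\sqrt N$. For a function $\vartheta$ of $(X,C,\theta)$ with $|\vartheta|\le1$, let

$$G_\vartheta(v)=\mathbb E_X\big[\vartheta\,(iX+Cv)\,e^{i\langle v,X\rangle}\big],$$

where $\mathbb E_X$ averages over $(X,C,\theta)$. By (F2), $|G_\vartheta(v)|\le K(1+|v|)$.

*Step 1: $\mathbb E|\langle v,G_\vartheta(v)\rangle|\to0$.* We show that $G_\vartheta(v)$ can be recovered from a very noisy copy of $v$. Fix $L\geq1$ and let $v'=v+Lg/\sqrt N$, with $g$ standard Gaussian. Put $\tilde\vartheta=\vartheta e^{L^2|X|^2/(2N)}$, which is bounded, and $\Psi=G_{\tilde\vartheta}(v')$. Integrating over $g$ gives

$$\mathbb E_g\Psi=G_\vartheta(v)+\frac{iL^2}N\,\mathbb E_X[\vartheta\,CXe^{i\langle v,X\rangle}]=G_\vartheta(v)+O(N^{-1/2}).$$

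The Jacobian of $G_{\tilde\vartheta}$ at $v'$ is

$$-\mathbb E_X[\tilde\vartheta\,(XX^{\sf T}-C)e^{i\langle v',X\rangle}]+i\,\mathbb E_X[\tilde\vartheta\,Cv'X^{\sf T}e^{i\langle v',X\rangle}].$$

The first term has Frobenius norm $o(\sqrt N)$ by hypothesis 2. The second has bounded mean square by (F2), since $\mathbb E|Cv'|^2=O(1)$. The Gaussian Poincaré inequality therefore gives $\mathbb E|\Psi-G_\vartheta(v)|^2\to0$. In particular $\limsup\mathbb E|\Psi|^2\le K$, with $K$ independent of $L$.

The Gaussian channel bound gives $I(\zeta;v')\le\mathbb E|\zeta|^2/(2L^2)$. By the Donsker–Varadhan inequality and hypothesis 3, any unit vector $e(v')$ satisfies

$$\mathbb E\langle\zeta,e(v')\rangle^2\le K(N/L^2+1).$$

Apply this to the directions of the real and imaginary parts of $\Psi$. By Cauchy–Schwarz, $\limsup\mathbb E|\langle v,G_\vartheta(v)\rangle|\le K/L$. Now let $L\to\infty$.

*Step 2: freezing the variance.* Apply Lemma 1 to $C/(K\sqrt N)$ with $\eta$ fixed. Put $\bar C=\mathbb E[C|\mathcal P]$ and $D=C-\bar C$, and define $\bar{\mathsf V}$ using $\bar C$. The operator $\mathbb E\,D\otimes D$ has norm $O(\eta^2N)$ and trace $O(N)$, so its Frobenius norm is $O(\eta N)$. With primes denoting an independent copy,

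$$\mathbb E(\zeta_j^{\sf T}D\zeta_l)^2\le|\mathbb E\,D\otimes D|\,\big(\mathbb E\langle\zeta_j,\zeta_j'\rangle^2\langle\zeta_l,\zeta_l'\rangle^2\big)^{1/2}\le K\eta N^2 .$$

Hence $\mathbb E|\mathsf V-\bar{\mathsf V}|^2\le K\eta$.

For a cell $E$, let $t_E\ge0$ be the value of $v^{\sf T}\bar Cv$ on $E$, and let $\psi_E(s)=\mathbb E_X[\vartheta\mathbf 1_Ee^{is\langle v,X\rangle}]$. Then

$$\psi_E'(s)+st_E\psi_E(s)=\langle v,G_{\vartheta\mathbf 1_E}(sv)\rangle-s\,\mathbb E_X[\vartheta\mathbf 1_E\,v^{\sf T}Dv\,e^{is\langle v,X\rangle}].$$

Integrate this equation over $s\in[0,1]$, applying Step 1 to $sv$ and using dominated convergence. We obtain

$$\limsup\ \mathbb E\sum_E\big|\psi_E(1)-e^{-t_E/2}\psi_E(0)\big|\le K\sqrt\eta .$$

Because of the absolute values, we may insert any bounded Lipschitz function of $(\theta',\bar{\mathsf V})$. Replacing $\bar{\mathsf V}$ by $\mathsf V$ and letting $\eta\to0$ identifies the limiting conditional characteristic function as $e^{-a^{\sf T}\mathsf Va/2}$. ∎

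### A.3 Proof of Theorem 1: lower bound

Fix a sequence of feature maps. Put $d=\sqrt p$, $\beta=b\ln2$ and $\gamma=\delta^2/c$.

We first replace clipping by a smooth cutoff. Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and redefine

$$\Delta=\chi\big(\operatorname{tr}(\Delta_0/\kappa)^{2p}\big)\,\Delta_0 .$$

Both definitions equal $\Delta_0$ on the convex set $\mathcal O=\{w:\operatorname{tr}(\Delta_0/\kappa)^{2p}<1\}$. Its complement has probability $e^{-\Omega(p)}$, so the error changes by $o(1)$. Moreover $\|\Delta\|\le\kappa+o(1)$, and each derivative of $w\mapsto\Delta$ of fixed order is bounded by $p^{O(1)}$.

By rotation invariance, a sample has marginal characteristic function $k\mapsto\mathbb E e^{-|k|^2(1+\Delta_{11})/2}$. Its marginal law, for either label, is therefore that of

$$x=\sqrt\tau\,z,\qquad z\sim\mathcal N(0,I_p),\quad\tau\overset{\rm law}=1+\Delta_{11}\text{ independent of }z.\tag{1}$$

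Here $\tau\le2$, $\tau$ is bounded away from $0$, and $\mathbb E(\tau-1)^4=O(p^{-2})$.

#### Refining the message

We give the classifier slightly more information, following the pinning idea of Montanari (2008) and Eldan (2020).

**Lemma 3.** *The message $M$ can be refined to a message $V$, with $e^{O(d)}$ values, which under (1) is good with probability $1-o(1)$. Here good means that, for some deterministic $B=(\beta+o(1))d$ and $L=\ln\ln p$,*

$$\mathbb P(V)\ge e^{-B},\qquad\mathbb E[(\tau-1)^4|V]\le p^{-3/2},\qquad\|\operatorname{Cov}(z|V)\|\le3L .$$

*Proof.* Start from $V_0=M$. If $\lambda=\|\operatorname{Cov}(x|V_j)\|\le L$, stop. Otherwise take a top unit eigenvector $e$ and append to $V_j$ the integer nearest to $\langle e,x-\mathbb E[x|V_j]\rangle/\sqrt\lambda$.

This integer has bounded conditional second moment, so its conditional entropy is at most $K$. It determines $\langle e,x\rangle$ to within $\sqrt\lambda/2$, so it raises $|\mathbb E[x|V_j]|^2$ by at least $3\lambda/4$ in conditional mean. Since $\mathbb Ee^{\langle v,x\rangle}\le e^{|v|^2}$, we also have $|\mathbb E[x|V_j]|^2\le4\ln(1/\mathbb P(V_j))$. The expected number $n_j$ of steps made by time $j$ thus satisfies

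$$\tfrac34Ln_j\le4(\beta d+Kn_j).$$

So the process stops almost surely, and its output satisfies $H(V|M)=O(d/L)=o(d)$. Also $\ln(1/\mathbb P(M))\le\beta d+\sqrt d$ with probability $1-o(1)$. Markov's inequality now gives the first two properties with probability $1-o(1)$.

When they hold, (F1) gives $\mathbb E[\langle e,x-z\rangle^2|V]\le Kp^{-3/4}d=o(1)$ for all unit $e$, and the third follows. Finally, replace every bad $V$ by $(M,*)$. This leaves at most $e^B+e^{\beta d}$ values. ∎

It suffices to prove the lower bound for $V$. For good $V$, define

$$\mu=\mathbb E[z|V],\qquad R_0=I-\operatorname{Cov}(z|V),\qquad A=\mu\mu^{\sf T}-R_0=\mathbb E[zz^{\sf T}-I|V],\qquad\xi=\frac{\delta A}{\sqrt{2p}},$$

and set all four to zero for bad $V$. The conditional law of $z$ given a good $V$ has relative entropy at most $B$. If $\lambda_j$ are the eigenvalues of its covariance, the Gaussian maximum entropy bound gives

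$$|\mu|^2+\sum_j(\lambda_j-1-\ln\lambda_j)\le2B.$$

Since $(\lambda-1)^2\le2\max(1,\lambda)(\lambda-1-\ln\lambda)$, this and (F2) yield, for every fixed matrix $D$,

$$|\mu|^2\le2B,\qquad|R_0|^2\le KLd,\qquad|\xi|\le\sqrt2\,\delta\beta+o(1),\qquad\mathbb E\langle A,D\rangle^2\le2|D|^2.\tag{2}$$

#### One message is log-linear in the parameter

Let $F_V(w)$ be the probability of $V$ given $w$ and $y=+1$. For $y=-1$ it is $F_V(-w)$. Put

$$\rho_V=F_V/\mathbb P(V),\qquad S=\nabla\ln F_V,\qquad\mathcal E_\xi(w)=e^{\langle\xi,w\rangle-|\xi|^2/2}.$$

**Lemma 4.** *Uniformly over good $V$,*

$$\mathbb E_w(\rho_V-\mathcal E_\xi)^2+\mathbb E_w|\nabla\rho_V-\nabla\mathcal E_\xi|^2\to0.$$

*Under the joint law of $(w,V)$ given $y=+1$, we have $\mathbb E|S-\xi|^2\to0$.*

*Proof. Step 1: Hermite moments factorize.* Fix $k$ and let $D=\mathbb E[H_k(z)|V]-\mu^{\otimes k}$. For unit $e$, the variable $\langle e,z\rangle$ has conditional variance at most $3L$ and conditional $L^j$ norms $O(\sqrt d)$. Hence $\|D\|_{\rm inj}=O(\sqrt L\,d^{(k-1)/2})$. By (F1),

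$$|D|^2=\mathbb E[\langle D,H_k(z)\rangle|V]-\langle D,\mu^{\otimes k}\rangle\le K\big(d^{k/2}\|D\|_{\rm inj}+d^{(k-1)/2}|D|\big),$$

so $|D|=o(d^{k/2})$. By Cauchy–Schwarz and (F1), inserting a factor $\tau^{-k/2}$ changes the conditional moment by $o(d^{k/2})$. As $|A-\mu\mu^{\sf T}|=o(d)$, we obtain

$$(\delta/\sqrt{2p})^j\,\mathbb E[\tau^{-j}H_{2j}(z)|V]=\xi^{\otimes j}+o(1).\tag{3}$$

*Step 2: Sobolev bounds.* Let $f(x)=\mathbb P(V|x)$. On $\mathcal O$, the heat equation $\partial_C\varphi_C=\frac12\nabla^2\varphi_C$ and (F1) give

$$\nabla^jF_V=\Big(\frac{\delta}{\sqrt{2p}}\Big)^j\int f\,\nabla^{2j}\varphi_{I+\Delta},\qquad|\nabla^jF_V|\le KF_V\Big(\frac{1+\ln(1/F_V)}{d}\Big)^j.\tag{4}$$

Off $\mathcal O$, the inequality holds with an extra factor $p^{O(1)}$. Since $\mathbb P(V)\ge e^{-B}$, the complement of $\mathcal O$ contributes $o(1)$ to all moments of $\rho_V$ and of its derivatives.

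By (4), $\max(\ln F_V,-2B)$ is $K$-Lipschitz on $\mathcal O$. Extend it to a $K$-Lipschitz function $\ln\tilde F$ on $\mathbb S$. Gaussian concentration gives $\mathbb E\tilde F^2\le K(\mathbb E\tilde F)^2$, and hence

$$\mathbb E\tilde F\le2\,\mathbb E\tilde F\mathbf 1_{\mathcal O}\le4\,\mathbb P(V).$$

On $\mathcal O$, (4) gives $|\nabla^jF_V|\le K\tilde F$. Therefore $\mathbb E|\nabla^j\rho_V|^2=O(1)$ for each fixed $j$.

*Step 3: matching coefficients.* Average the identity in (4) over $w$. By (1) and (3),

$$\mathbb E\nabla^j\rho_V=\xi^{\otimes j}+o(1)=\mathbb E\nabla^j\mathcal E_\xi+o(1).$$

Apply (F3) to $\rho_V-\mathcal E_\xi$ with $k=0$ and $k=1$. Every term tends to zero. The terms with $j>J$ sum to $O(1/J)$, by the bound on second derivatives. This proves the first claim.

It follows that $\mathbb E[|S-\xi|\mid V]=\mathbb E_w|\nabla\rho_V-\xi\rho_V|\to0$ for good $V$, so $S-\xi\to0$ in probability. The bounds (4) hold for bad $V$ as well. Since $V$ takes $e^{O(d)}$ values, $\mathbb E\ln^4(1/F_V(w))=O(d^4)$, so $\mathbb E|S|^4=O(1)$. The second claim follows. ∎

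If $w$ is known, the Bayes error is $\frac12\mathbb E\min_y\rho_V(yw)$, with $V$ and $w$ independent. By Lemma 4 this equals $\mathbb E\Phi(-|\xi|)+o(1)$. Together with (2), this proves the second assertion of Theorem 1.

#### The Fisher information is a mixture of tensor squares

**Lemma 5.** *There is a $V$-measurable matrix $0\preceq R\prec I$ with $\operatorname{tr}\ell(R)\le(b+o(1))d$ such that the operator $\mathcal R:D\mapsto RDR$ on $\mathbb S$ satisfies*

$$\sup_{|\vartheta|\le1}\big|\mathbb E\big[\vartheta\,(\tfrac12A\otimes A-\mathcal R)\big]\big|=o(d).$$

*Proof. Step 1: construction.* Apply Lemma 1 to $R_0/\sqrt{KLd}$ with $\eta=L^{-2}$, and split each cell into its good and bad parts. There are $p^{o(1)}$ cells. On a cell $E$, let $\bar R=\mathbb E[R_0|E]$ and $\bar A=\mathbb E[A|E]$. By (2), $|\bar A|^2\le2/\mathbb P(E)$.

If $\mathbb P(E)<p^{-1/8}$, put $R=0$. Otherwise obtain $R$ from $\bar R$ by setting to zero all eigenvalues below $p^{-1/8}$. In the second case $\bar R-R\preceq p^{-1/8}I$, so

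$$|\bar R-R|^2=\big\langle\bar R-R,\ \mathbb E[\mu\mu^{\sf T}|E]-\bar A\big\rangle\le2Bp^{-1/8}+|\bar R-R|\,|\bar A| .$$

Summing over both kinds of cell gives $\mathbb E|\bar R-R|^2\le p^{3/8+o(1)}$. Combined with Lemma 1, this shows that, uniformly in $D$,

$$\mathbb E\langle R_0-R,D\rangle^2=o(d/L)\,|D|^2.\tag{5}$$

*Step 2: the rate.* Consider a cell where $R\neq0$. By (2), the range $\mathcal H$ of $R$ has dimension at most $KLp^{3/4}$. The maximum entropy bound for the projection of $z$ on $\mathcal H$ reads

$$\operatorname{tr}A_{\mathcal H}-\ln\det(I-R_0)_{\mathcal H}\le2B.$$

Average over the cell and use the concavity of $\ln\det$:

$$-\ln\det(I-R)\le2B+\sqrt{\dim\mathcal H}\,|\bar A|=2B+o(d).$$

This is the stated bound. In particular $\operatorname{tr}R=O(d)$.

*Step 3: the tensor square.* Let primes denote an independent copy of $V$. Put $h=\langle\mu,\mu'\rangle/\sqrt d$ and $t=\langle R,R'\rangle/d$. Then $t$ is bounded and $h$ has bounded moments of every order. By (2) and (5), with errors measured in $L^2$,

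$$\langle A,A'\rangle=\langle\mu,\mu'\rangle^2-\langle A,R_0'\rangle-\langle A',R_0\rangle-\langle R_0,R_0'\rangle=d(h^2-t)+o(d),$$

$$|R^{1/2}A'R^{1/2}|=\mu'^{\sf T}R\mu'+o(d)=dt+o(d).$$

Write $\mathcal D=\frac12A\otimes A-\mathcal R$. Then

$$\langle\mathcal D,\mathcal D'\rangle=\tfrac14\langle A,A'\rangle^2-\tfrac12|R^{1/2}A'R^{1/2}|^2-\tfrac12|R'^{1/2}AR'^{1/2}|^2+\tfrac12\langle R,R'\rangle^2+\tfrac12\operatorname{tr}(RR'RR').$$

The last term is $O(d)$. Hence, for any sequence of real functions $\vartheta$ of $V$ bounded by $1$,

$$d^{-2}|\mathbb E\vartheta\mathcal D|^2=\mathbb E\big[\vartheta\vartheta'\big(\tfrac14(h^2-t)^2-\tfrac12t^2\big)\big]+o(1).$$

Apply Lemma 2 with $N=d$, $X=\mu$, $C=R$ and $\zeta_1=\mu'$. Hypothesis 2 follows from (2) and (5), since $\mu\mu^{\sf T}-R=A+(R_0-R)$. Hypothesis 3 follows from (2) and Jensen's inequality. In any limit, $h$ is $\mathcal N(0,t)$ given $(\vartheta,\vartheta',t)$, so $(h^2-t)^2$ has conditional mean $2t^2$. The right side therefore tends to zero. ∎

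Let $\mathcal T=\frac12\mathbb E\,A\otimes A$. By (2), $0\preceq\mathcal T\preceq I$ and $\operatorname{tr}\mathcal T=O(p)$. Let $\phi(u)=\gamma u^2/(1+\gamma u)$. This function is convex, and $\delta^2\phi(r^2)=2\omega(r)^2$. We claim that

$$\frac{\delta^2}p\operatorname{tr}\phi(\mathcal T)\le(b\,\omega^*)^2+o(1).\tag{6}$$

Indeed, $|\phi'(\mathcal T)|=O(d)$ and $|\mathcal T-\mathbb E\mathcal R|=o(d)$. Using the convexity of $\operatorname{tr}\phi$ twice,

$$\operatorname{tr}\phi(\mathcal T)\le\operatorname{tr}\phi(\mathbb E\mathcal R)+o(p)\le\mathbb E\sum_{j\le l}\phi(r_jr_l)+o(p),$$

where the $r_j$ are the eigenvalues of $R$. The terms with $j=l$ sum to $O(d)$. The power series of $\ell$ has nonnegative coefficients, so Cauchy–Schwarz gives $\ell(\sqrt{rr'})^2\le\ell(r)\ell(r')$. Therefore

$$\delta^2\phi(r_jr_l)\le2(\omega^*)^2\,\ell(r_j)\,\ell(r_l).$$

Summing over $j<l$ and using the rate bound of Lemma 5 proves (6).

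#### What the training set reveals

Fix $\varepsilon\in(0,1)$. Let $\Pi$ be the spectral projection of $\mathcal T$ on $[\varepsilon,1]$, which has rank at most $Kp/\varepsilon$. Let $U$ consist of $(V_i,y_i)_{1\le i\le n}$ and an extra observation $\sqrt\alpha\,\Pi w+g$. By (F5), we can choose $\alpha\le\varepsilon^2$ so that

$$\mathbb E|\operatorname{Cov}(\Pi w|U)|^2\le Kp/\varepsilon^3.\tag{7}$$

The averaged Fisher information of $U$ is $\mathcal J=n\,\mathbb E\,S\otimes S+\alpha\Pi$. By Lemma 4, $\mathcal J-\gamma\mathcal T$ has trace norm at most $K\varepsilon p+o(p)$. Let $\hat w=\mathbb E[w|U]$. The matrix van Trees inequality and the Gaussian log-Sobolev inequality give, respectively,

$$\mathbb E\,\hat w\otimes\hat w\preceq I-(I+\mathcal J)^{-1},\qquad I(w;U)\le\tfrac12\operatorname{tr}\mathcal J\le Kp .$$

From now on, $V$ has its marginal law and is independent of $(w,U)$. Put $h=\langle\Pi\xi,\hat w\rangle$. Since $\mathbb E\,\xi\otimes\xi=\delta^2\mathcal T/p$, the resolvent identity and (6) give

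$$\mathbb Eh^2\le(b\,\omega^*)^2+K\varepsilon+o(1).\tag{8}$$

#### The test sample

By Lemma 4, the Bayes error given $U$ and the test message is

$$\tfrac12\,\mathbb E\min_{y=\pm1}\mathbb E[\rho_V(yw)|U,V]=\tfrac12\,\mathbb E\min_{y=\pm1}\mathbb E[\mathcal E_\xi(yw)|U,V]+o(1).\tag{9}$$

We first remove $\xi_\perp=\xi-\Pi\xi$, using $\mathcal E_\xi=\mathcal E_{\Pi\xi}\mathcal E_{\xi_\perp}$. Let $\nu$ be the law of $w-\Pi w$ given $(U,\Pi w)$, and let $k=\mathrm{KL}(\nu_{\xi_\perp}\|\mathcal N(0,1))$. By (F4),

$$\mathbb E[|\xi_\perp|^2k]\le(\delta^2\varepsilon/p)\,I(w;U)\le K\varepsilon.$$

Squared Hellinger distance is at most relative entropy. Hence, for $e=\mathcal E_{y\xi_\perp}-1$,

$$|\mathbb E_\nu e|\le\big(2k\,(\mathbb E_\nu e^2+\mathbb E_{\mathcal N}e^2)\big)^{1/2}.$$

Given $V$, the mean of $\mathcal E_{y\Pi\xi}^2\,(\mathbb E_\nu e^2+\mathbb E_{\mathcal N}e^2)$ is $2e^{|\Pi\xi|^2}(e^{|\xi_\perp|^2}-1)\le K|\xi_\perp|^2$. By Cauchy–Schwarz, replacing $\xi$ by $\Pi\xi$ therefore changes (9) by at most $K\sqrt\varepsilon$.

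Let $w'$ be a conditionally independent copy of $w$ given $U$. Apply Lemma 2 with

$$N=p,\qquad X=A/\sqrt2,\qquad C=\mathcal R,\qquad\theta=|\Pi\xi|^2,\qquad(\zeta_1,\zeta_2,\zeta_3)=\delta\,(\Pi w,\Pi w',\Pi\hat w).$$

Its hypotheses hold by (2), Lemma 5 and the rank bound on $\Pi$. Note that $Z_3=h$, and put $t=\mathsf V_{33}$.

By (7), every off-diagonal entry of $\mathsf V$ equals $t+o(1)$ in probability. By (F2), $\mathsf V_{11}$ and $\mathsf V_{22}$ equal $\delta^2\operatorname{tr}(\Pi\mathcal R)/p+o(1)$. This in turn equals $\theta+o(1)$: pair Lemma 5 with $\Pi$, taking $\vartheta$ to be the sign of the difference.

Write $\Lambda_y=\mathbb E[\mathcal E_{\Pi\xi}(yw)|U,V]$ and $\tilde\Lambda_y=e^{yh-t/2}$. The $Z_j$ are uniformly subgaussian, so expectations pass to the limit. Along any convergent subsequence,

$$\mathbb E(\Lambda_y-\tilde\Lambda_y)^2=\mathbb E\big[(e^{yZ_1-\theta/2}-\tilde\Lambda_y)(e^{yZ_2-\theta/2}-\tilde\Lambda_y)\big]\to\mathbb E[e^t-2e^t+e^t]=0 .$$

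In the limit, $h$ is $\mathcal N(0,t)$ given $t$. Thus $\frac12\mathbb E\min_y\Lambda_y\to\mathbb E\Phi(-\sqrt t)$, and $\mathbb Et=\lim\mathbb Eh^2$. The function $t\mapsto\Phi(-\sqrt t)$ is convex and decreasing, so (8) gives

$$\liminf\mathrm{Err}_p(b)\ge\Phi\Big(-\sqrt{(b\,\omega^*)^2+K\varepsilon}\Big)-K\sqrt\varepsilon ,$$

with $K$ independent of $\varepsilon$. Let $\varepsilon\to0$. ∎

### A.4 Proof of the upper bound and of Corollary 1

**Lemma 6.** *Let $m=\lfloor a\sqrt p\rfloor$. For $j\le m$, let $u_j$ be either $\sqrt r\,x_j+\sqrt{1-r}\,g_j$ with independent standard Gaussian $g_j$, or $\sigma_s(x_j)/\sqrt{2\Phi(-s)}$ with $r=r_s$. Then steps 2 and 3 of Algorithm 1 have error tending to $\Phi(-a\,\omega(r))$.*

*Proof.* Let $\Delta_m$ be the leading $m\times m$ block of $\Delta$. In this proof, inner products and $|\cdot|$ run over the pairs $j<l$. In probability, $|\Delta_m|^2\to a^2\delta^2/2$, $\sum_{j\le m}\Delta_{jj}^2\to0$ and $\|\Delta_m\|\to0$. We condition on such a sequence.

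The density $L_y$ of $\mathcal N(0,I+y\Delta_m)$ with respect to $\mathcal N(0,I_m)$ is bounded in each fixed $L^q$. It satisfies

$$\ln L_y=yZ-\tfrac12|\Delta_m|^2+o_{\mathbb P}(1),\qquad Z=\sum_{j<l}\Delta_{jl}x_jx_l .$$

Under $\mathcal N(0,I_m)$, the $u_j$ are independent and centered, with variance $1$ and $\mathbb Eu_jx_j=\sqrt r$. Let $\mathbf u=(u_ju_l)_{j<l}$.

*Test sample.* Let $D$ be symmetric with zero diagonal, $|D|=O(1)$ and $\|D\|\to0$. Any linear combination of $\langle D,\mathbf u\rangle$ and $Z$ is a degenerate quadratic form in independent variables. Its maximal influence and its fourth cumulant are $O(\|D\|^2+\|\Delta_m\|^2)$. By de Jong (1987), such a form is asymptotically Gaussian when these two quantities vanish. Le Cam's third lemma then shows that, in class $y$,

$$\langle D,\mathbf u\rangle\text{ is asymptotically }\mathcal N\big(yr\langle D,\Delta_m\rangle,\,|D|^2\big).\tag{10}$$

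*Training samples.* By oddness and Mehler's formula, $\mathbb E[yu_ju_l]=(r+o(1))\Delta_{jl}$ uniformly in $j<l$. The centered summands $e_i=y_i\mathbf u_i-\mathbb E[y\mathbf u]$ satisfy $\mathbb E|e_i|^2=(1+o(1))m^2/2$ and $\mathbb E|e_i|^4=O(m^4)$. Their covariance has bounded norm, by Cauchy–Schwarz against $L_y$ and the fourth-moment bound for quadratic forms. Chebyshev's inequality gives, with $\lambda=a^2\delta^2r^2/2$,

$$r\langle\hat D,\Delta_m\rangle\to\lambda,\qquad|\hat D|^2\to\lambda+a^2c/2 .$$

With high probability $\max_i\sum_ju_{ij}^2=O(m)$, and $\|\mathbb Euu^{\sf T}\|=O(1)$. The matrix Bernstein inequality thus gives $\|\hat D-\mathbb E\hat D\|=O_{\mathbb P}(\sqrt{m\ln m/n})$, so $\|\hat D\|\to0$. Apply (10) to $\hat D$ and note that $\lambda/\sqrt{\lambda+a^2c/2}=a\,\omega(r)$. ∎

*Upper bound in Theorem 1.* Let $r$ attain $\omega^*$ and let $a<b/\ell(r)$. We simulate the channel $\nu_x=\mathcal N(\sqrt r\,x,(1-r)I_m)$ on the first $m$ coordinates by rejection sampling, as in Harsha et al. (2010). Let $\imath(x,u)$ be the log-density of $\nu_x$ with respect to $\mathcal N(0,I_m)$, and choose

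$$a\,\ell(r)\ln2<T_1<T_2<b\ln2 .$$

Draw $n^3$ independent lists, each containing $\lceil e^{T_2d}\rceil$ standard Gaussian vectors. The encoder picks a list uniformly and scans it, accepting $u$ with probability $e^{\imath-T_1d}\mathbf 1_{\imath\le T_1d}$. It outputs the list number and the first accepted position, or position $1$ if there is none. For large $p$ this takes at most $bd$ bits.

Let $\pi(x)=\nu_x(\imath>T_1d)$. Averaged over the list, the law of the selected vector is within total variation distance

$$\pi(x)+\exp\big(-(1-\pi(x))e^{(T_2-T_1)d}\big)$$

of $\nu_x$. For standard Gaussian $x$ and $u\sim\nu_x$, the variable $\imath$ is a sum of $m$ i.i.d. subexponential terms with mean $\ell(r)\ln2$. Hence $\mathbb E\pi=e^{-\Omega(d)}$. The same holds in each class because $L_y$ is bounded in $L^2$.

With probability $1-O(1/n)$, all samples use different lists. The $n+1$ selected vectors can therefore be coupled with exact channel outputs with probability $1-o(1)$. By Lemma 6, some fixed choice of lists has error at most $\Phi(-a\,\omega(r))+o(1)$. Let $a\uparrow b/\ell(r)$. ∎

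*Proof of Corollary 1.* The error formula is Lemma 6. If each feature costs $q$ bits, the ratio to the optimal memory is $q\,\omega^*/\omega(r_s)$. We have

$$\frac{\omega(r)}{\omega(r_s)}\le\max\Big(\frac r{r_s},\frac{r^2}{r_s^2}\Big),\qquad\sup_r\frac r{\ell(r)}=2\ln2,\qquad\max_r\frac{r^2}{\ell(r)}<0.565 .$$

The last maximum is attained at $r=1-e^{-u}$, where $u>0$ solves $e^u=1+2u$. The ratio is thus at most $q\max(2\ln2/r_s,\ 0.565/r_s^2)$.

For $s=0$ we have $q=1$ and $r_s=2/\pi$, which gives $\pi\ln2<2.18$. For $s=0.612$ we have $q=\log_23$ and $r_s>0.809$, which gives less than $2.72$. ∎

### A.5 Proof of Proposition 1

Let $f_j$ be a component of $f$. By (F2), the gradient of $\Delta\mapsto\int f_j\varphi_{I+\Delta}$ has squared norm at most $K\int f_j^2\varphi_{I+\Delta}$, and this bound has expectation $K$. Clipping is the projection onto a convex subset of $\mathbb S$, so $w\mapsto\Delta$ is $\delta\sqrt{2/p}$-Lipschitz. The Gaussian Poincaré inequality gives

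$$\operatorname{Var}\Big(\int f_j\varphi_{I+\Delta}\Big)\le\frac Kp ,$$

first for bounded $f_j$ and then in general by truncation. Since $\Delta$ and $-\Delta$ have the same law, the two class means have the same expectation. Summing over $j$ completes the proof. ∎
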